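\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\opt}{^{\star}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Lossless Dynamic Inexact Oracles for First-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han showed that the gradient method solves bilinearly coupled minimax problems when its gradient comes from a dynamic inexact oracle, provided that the step size is small enough. We construct dynamic inexact oracles that have the same cost per iteration and require no reduction of the step size. They satisfy a dissipation inequality with a prescribed multiplier, so the outer method need not be the gradient method. Every linear first-order method that converges on quadratics, including the heavy-ball method, becomes globally convergent with unchanged parameters. It also keeps its rate on quadratics, down to an explicit accelerated threshold. We then use the oracles to attain the exact optimal convergence rate for the problem class, with both functions nonquadratic, when the strongly concave part has condition number at least four.
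\end{abstract}

\section{Introduction}

This paper concerns first-order algorithms for the minimax problem
\begin{equation}
\min_{x\in\mathbb{R}^n}\ \max_{y\in\mathbb{R}^m}\ f(x)+y^TAx-g(y).\label{eq:prob}
\end{equation}
Here $f$ is convex and $\beta_f$-smooth, $g$ is $\mu_g$-strongly convex and $\beta_g$-smooth, and $A$ has full column rank, with singular values in $[\smin,\smax]$. Maximizing over $y$ gives the primal objective $p(x):=f(x)+g^*(Ax)$. It is $\mu_p$-strongly convex and $\beta_p$-smooth, where
\[
\mu_p:=\smin^2/\beta_g,\qquad \beta_A:=\smax^2/\mu_g,\qquad \beta_p:=\beta_A+\beta_f.
\]
The unique saddle point $(x\opt,y\opt)$ satisfies $\nabla f(x\opt)+A^Ty\opt=0$ and $\nabla g(y\opt)=Ax\opt$. We use the condition numbers
\[
\kappa_f:=1+\beta_f/\mu_p,\qquad \kappa_g:=\beta_g/\mu_g,\qquad \kappa_A:=\beta_A/\mu_p,\qquad \kappa_p:=\beta_p/\mu_p.
\]

Problem~\eqref{eq:prob} covers equality-constrained optimization and empirical risk minimization. One would like to solve it by applying a standard first-order method to $p$. The obstacle is that $\nabla p$ involves $\nabla g^*$, whereas only $\nabla g$ is available.

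Han~\cite{han} proposed to replace $\nabla g^*$ by a \emph{dynamic inexact oracle}, a dynamical system that tracks $\nabla g^*$ with one evaluation of $\nabla g$ per step. An oracle realized by gradient descent gives the primal-dual gradient method (PDGM), whose exponential convergence was proved in~\cite{duhu}. The main result of~\cite[Thm.~10]{han} treats a class of momentum oracles that contract a quadratic norm. It states that the gradient method then converges exponentially for some small step size. For the PDGM, the explicit range in~\cite[Thm.~8]{han} lies below $2/(\kappa_g\kappa_A\beta_p)$, compared with $2/\beta_p$ for exact gradients. Recent results on general interconnections also rely on such a separation of time scales~\cite{carnevale}.

Other work designs complete primal-dual algorithms. Accelerated methods were given in~\cite{salim,kgr}. Kovalev and Borodich~\cite{kb} determined the complexity of~\eqref{eq:prob} up to constant factors, using nested loops. Li and Grigas~\cite{ligrigas} obtained single-loop methods of optimal order when $f$ is affine or is accessed through its proximal operator. For equality constraints, Ozaslan et al.~\cite{ozaslan} synthesized a method with rate $(\kappa_g-1)/(\kappa_g+1)$ when $A$ is sufficiently well conditioned. Each of these results concerns a specific algorithm, and those of optimal order leave a constant factor in the exponent of the rate undetermined.

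\paragraph*{Contribution}
We show that a suitable oracle removes the need to slow down the outer method.
\begin{enumerate}
\item For each multiplier we construct oracles for $\nabla f$ and $\nabla g^*$ that work with all outer methods certified by that multiplier (Theorem~\ref{thm:main}). A single oracle serves the gradient method for every step size in $(0,2/\beta_p)$ (Corollary~\ref{cor:gd}).
\item Every linear first-order method with worst-case rate $\rho_{\rm q}<1$ on quadratics has such a multiplier. It then solves~\eqref{eq:prob} at any prescribed rate $\rho\in(\rho_{\rm q},1)$ with $\rho^2\ge1-1/\sqrt{\kappa_p}$ (Corollary~\ref{cor:all}). This includes methods that can fail with exact gradients.
\item For $\kappa_g\ge4$, a single-loop method built on these oracles has rate
\begin{equation}
\rho_\star:=\max\left\{1-\frac1{\sqrt{\kappa_f}},\ 1-\frac1{\sqrt{\kappa_g}},\ \frac{\sqrt{\kappa_A}-1}{\sqrt{\kappa_A}+1}\right\},\label{eq:rhostar}
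\end{equation}
and no deterministic algorithm does better (Theorem~\ref{thm:opt}).
\end{enumerate}
Throughout, one iteration uses each of $\nabla f$, $\nabla g$, $A$, and $A^T$ once.

\section{Mathematical Preliminaries}

Norms of vectors are Euclidean. For $0\le a<b$, the class $\cS(a,b)$ consists of the $a$-strongly convex and $b$-smooth functions, and $F^*$ is the convex conjugate of $F$. The following facts are standard; see~\cite[Sec.~2.1]{nesterov} and~\cite[Ch.~X]{hul}.

\begin{prop}[Basic properties]\label{prop:basic}\leavevmode
\begin{enumerate}
\item $F\in\cS(a,b)$ if and only if $F-\frac a2\norm{\cdot}^2\in\cS(0,b-a)$.
\item If $F\in\cS(0,\delta)$, then $F(u)-F(u')-\ip{\nabla F(u')}{u-u'}\ge\frac1{2\delta}\norm{\nabla F(u)-\nabla F(u')}^2$.
\item If $F\in\cS(a,b)$ with $a>0$, then $F^*\in\cS(1/b,1/a)$ and $\nabla F^*=(\nabla F)^{-1}$.
\end{enumerate}
\end{prop}

A \emph{signal} is a sequence of vectors $s=\{s^k\}$ that vanishes for all sufficiently negative $k$. The delay is denoted by $\zeta$, so $(\zeta s)^k=s^{k-1}$, and power series in $\zeta$ act on signals by convolution. Given $\rho\in(0,1)$, let
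\[
\ip{s}{t}_N:=\sum_{k\le N}\rho^{-2k}\ip{s^k}{t^k},\qquad \norm{s}_N^2:=\ip ss_N,\qquad \disc_\rho:=\{\zeta\in\mathbb{C}:|\zeta|\le1/\rho\}.
\]

\begin{prop}[Filters]\label{prop:filter}
Let $H_1,H_2$ be analytic near $\disc_\rho$, with real Taylor coefficients. Then $\norm{H_1s}_N\le\max_{\disc_\rho}|H_1|\,\norm s_N$. If $\re(H_1\overline{H_2})>0$ on $\disc_\rho$, there is $\varepsilon>0$ such that $\ip{H_1s}{H_2s}_N\ge\varepsilon\norm s_N^2$ for all $s$ and $N$.
\end{prop}
\begin{proof}
By causality, the input of a filter may be set to zero after time $N$. Parseval's identity for $\{\rho^{-k}s^k\}$ then gives the first claim. It also gives $\ip{Ht}{t}_N\ge(\min_{\disc_\rho}\re H)\norm t_N^2$ for any such filter $H$. In the second claim $H_2$ has no zero in $\disc_\rho$. Take $H=H_1/H_2$ and $t=H_2s$, and apply the first claim to $1/H_2$.
\end{proof}

\section{Lossless Dynamic Inexact Oracles}

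We first modify the oracle of the PDGM, and then extract from it a general construction. The notion of oracle is that of~\cite[Def.~3]{han}.

\begin{defn}
A discrete-time system is a \emph{dynamic inexact oracle} for a map $\phi$ if its output tends to $\phi(u\opt)$ whenever its input tends to $u\opt$.
\end{defn}

For $F\in\cS(a,b)$, put $\delta:=b-a$ and define the \emph{residuals} of a pair $(u,y)$ by
\[
\ell:=y-au,\qquad r:=bu-y,\qquad\text{so that}\quad \ell+r=\delta u.
\]
An oracle for $\nabla F$ has input $u^k$ and output $y^k$. At each step it obtains one \emph{sample} $(\tilde u^k,\tilde y^k)$ with $\tilde y^k=\nabla F(\tilde u^k)$, whose residuals we denote by $\tilde\ell^k,\tilde r^k$. There are two cases.
\begin{itemize}
\item For $F=f$ we have $(a,b)=(0,\beta_f)$. The oracle chooses $\tilde u^k$ and computes $\tilde y^k=\nabla f(\tilde u^k)$.
\item For $F=g^*$ we have $(a,b)=(1/\beta_g,1/\mu_g)$. The oracle chooses $\tilde y^k=v^k$ and computes $\tilde u^k=\nabla g(v^k)$.
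\end{itemize}

\subsection{Correcting the output of gradient descent}

Consider the following system for $F=g^*$:
\begin{equation}
v^k=v^{k-1}-\frac1{\beta_g}\bigl(\nabla g(v^{k-1})-u^k\bigr),\qquad
y^k=v^k-\frac1{\mu_g}\bigl(\nabla g(v^k)-u^k\bigr).\label{eq:simple}
\end{equation}
Its state follows warm-started gradient descent, as in the PDGM, while its output takes a further step of length $1/\mu_g$. Corrections proportional to $\nabla g(v)-Ax$ also occur in~\cite{kgr,chenwei,ligrigas}. In terms of residuals, \eqref{eq:simple} reads
\[
\ell^k=\kappa_g\tilde\ell^k-(\kappa_g-1)\tilde\ell^{k-1},\qquad r^k=\tilde r^k.
\]
Hence the sector form $\ip{\ell^k}{r^k}$ of the inexact pair is a multiple of an off-by-one form, of the type used in~\cite{lrp}, in the exact samples. The sector $[a,b]$ is not enlarged, and it is in this sense that we call the oracle lossless.

\subsection{Oracles with a prescribed multiplier}

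A \emph{multiplier} is a pair of real polynomials $(R_1,R_2)$ such that $R_1(0)=R_2(0)=1$ and $\re(R_1\overline{R_2})>0$ on the closed unit disc. In particular $R_i(1)>0$. Put
\[
\tau_f:=R_2(1)/R_1(1),\qquad\tau_g:=\kappa_g\tau_f.
\]

\begin{defn}[Lossless oracles]
Let $(F,\tau)$ be $(f,\tau_f)$ or $(g^*,\tau_g)$, and let
\[
h_1:=\max\{0,1-1/\tau\},\qquad h_2:=\max\{0,1-\tau\},\qquad c_i:=R_i(1)/(1-h_i).
\]
The system $\cG_f$, respectively $\cG_g$, is defined by requiring at all times $k\ge0$ that
\begin{equation}
R_1\ell=c_1(1-h_1\zeta)\tilde\ell,\qquad R_2r=c_2(1-h_2\zeta)\tilde r.\label{eq:oracle}
\end{equation}
Its initial data are a sample at time $-1$ and pairs $(u^k,y^k)$ for $-J\le k<0$, where $J\ge1$ bounds the degrees of $R_1$ and $R_2$.
\end{defn}

Equations~\eqref{eq:oracle} can be solved explicitly with one gradient evaluation per step. Their sum at time $k$ is
\begin{equation}
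\delta u^k=(c_1-c_2)\tilde y^k+(bc_2-ac_1)\tilde u^k+(\text{terms from times before }k).\label{eq:sum}
\end{equation}
Since $(1-h_2)/(1-h_1)=\tau$, we have $c_1/c_2=\tau/\tau_f$. For $\cG_f$ this gives $c_1=c_2$, so \eqref{eq:sum} determines $\tilde u^k$. For $\cG_g$ it gives $c_1/c_2=b/a$, so \eqref{eq:sum} determines $\tilde y^k=v^k$. In both cases one gradient evaluation completes the sample, and the first equation in~\eqref{eq:oracle} then yields $y^k$.

For $R_1=R_2=1$, the system $\cG_f$ is the exact gradient and $\cG_g$ is~\eqref{eq:simple}. Unlike the realizations in~\cite{han}, these systems use the current input $u^k$ to form $y^k$.

\section{Convergence Analysis}

We replace the small-gain analysis of~\cite{han} by a dissipation argument. We treat general linear methods first and then construct an optimal one.

\begin{assumption}\label{assu}
$f\in\cS(0,\beta_f)$, $g\in\cS(\mu_g,\beta_g)$, and $\smin^2I\preceq A^TA\preceq\smax^2I$, where $\beta_f>0$, $0<\mu_g<\beta_g$, and $0<\smin\le\smax$.
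\end{assumption}

A hat denotes the deviation of a variable from a constant reference value, and deviations are set to zero before time $-J$. For an oracle, the reference of both $(u,y)$ and $(\tilde u,\tilde y)$ is a point $(u\opt,\nabla F(u\opt))$. We write
\[
[s,t]^k:=\ip{(R_1s)^k}{(R_2t)^k}.
\]

\subsection{Linear first-order methods}

We first verify that the systems just defined compute the intended maps.

\begin{prop}\label{prop:oracle}
For every multiplier, $\cG_f$ and $\cG_g$ are dynamic inexact oracles for $\nabla f$ and $\nabla g^*$, respectively.
\end{prop}

The proof rests on the next lemma, which is proved in the Appendix. Its first part is the weighted off-by-one inequality of~\cite{lrp}, a Zames--Falb inequality~\cite{zf}, together with its mirror image.

\begin{lem}[Dissipation]\label{lem:diss}
Let $F\in\cS(a,b)$ and fix a reference $(u\opt,\nabla F(u\opt))$.
\begin{enumerate}
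\item Let $\hat\ell^k,\hat r^k$ be the residual deviations of points $(u^k,\nabla F(u^k))$. There are $E_1^k,E_2^k\in[0,\delta^2\norm{\hat u^k}^2]$ such that, for all $h\in[0,1]$,
\[
\ip{\hat\ell^k}{\hat r^k-h\hat r^{k-1}}\ge E_1^k-hE_1^{k-1},\qquad
\ip{\hat\ell^k-h\hat\ell^{k-1}}{\hat r^k}\ge E_2^k-hE_2^{k-1}.
\]
\item Suppose $1-\rho^2\le\min\{\tau,1/\tau\}$. Along any trajectory of~\eqref{eq:oracle} there are $E^k\in[0,c_1c_2\delta^2\norm{\tilde u^k-u\opt}^2]$ such that
\[
[\hat\ell,\hat r]^k\ge E^k-\rho^2E^{k-1}\qquad(k\ge0).
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $u^k\to u\opt$. Choose $\rho<1$ so close to $1$ that Lemma~\ref{lem:diss} applies and $\re(R_1\overline{R_2})>0$ on $\disc_\rho$. Summing the dissipation inequality with weights $\rho^{-2k}$ gives $\ip{R_1\hat\ell}{R_2\hat r}_N\ge-C$, with $C$ independent of $N$. Substitute $\hat r=\delta\hat u-\hat\ell$. By Proposition~\ref{prop:filter},
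\[
\varepsilon\norm{\hat\ell}_N^2\le C+C'\norm{\hat\ell}_N\norm{\hat u}_N.
\]
Hence $\norm{\hat\ell^N}\le\rho^N\norm{\hat\ell}_N\le C''\rho^N(1+\norm{\hat u}_N)$. The right side tends to zero because $\rho^{2N}\norm{\hat u}_N^2=\sum_{k\le N}\rho^{2(N-k)}\norm{\hat u^k}^2\to0$. Thus $\hat y^N=\hat\ell^N+a\hat u^N\to0$.
\end{proof}

The outer method sees the oracles only after their outputs have been multiplied by matrices and added. The following identity shows that dissipation survives these operations. Its proof is also in the Appendix.

\begin{lem}[Composition]\label{lem:comp}
Let $x$ and $y_i$ be finitely many signals and $A_i$ matrices. Let $\ell_i,r_i$ be the residuals of $(A_ix,y_i)$ for slopes $a_i<b_i$, with $\delta_i:=b_i-a_i$. Let $\ell,r$ be the residuals of $(x,\sum_iA_i^Ty_i)$ for slopes $\mu<\beta$, with $\Delta:=\beta-\mu$. Define
\[
M_1:=\sum_ia_iA_i^TA_i-\mu I,\qquad M_2:=\beta I-\sum_ib_iA_i^TA_i,\qquad e_i:=\ell_i-\frac{\delta_i}{\Delta}A_i\ell=\frac{\delta_i}{\Delta}A_ir-r_i.
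\]
Then, at every time,
\begin{equation}
\frac{[\ell,r]}{\Delta}=\sum_i\frac{[\ell_i,r_i]+[e_i,e_i]}{\delta_i}+\frac{[M_1r,r]+[M_2\ell,\ell]}{\Delta^2}.\label{eq:comp}
\end{equation}
\end{lem}

By a \emph{linear first-order method} we mean a recursion
\begin{equation}
x^k=\sum_{j=1}^J\bigl(\alpha_jx^{k-j}-\gamma_jd^{k-j}\bigr),\qquad\sum_{j=1}^J\alpha_j=1,\label{eq:method}
\end{equation}
where $d^k$ stands for the gradient at $x^k$. Zero coefficients are allowed, so the same $J$ serves the method and the oracles. The gradient, heavy-ball, constant-momentum Nesterov, and triple momentum~\cite{tmm} methods have this form, as do their versions with delayed gradients. Put
\[
\chi_\lambda(\zeta):=1-\sum_{j=1}^J(\alpha_j-\lambda\gamma_j)\zeta^j.
\]
With exact gradients, the worst-case rate of~\eqref{eq:method} on quadratics in $\cS(\mu_p,\beta_p)$ is
\[
\rho_{\rm q}:=\sup\{1/|\zeta|:\chi_\lambda(\zeta)=0\text{ for some }\lambda\in[\mu_p,\beta_p]\}.
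\]

We run~\eqref{eq:method} with
\begin{equation}
d^k=z^k+A^Ty^k,\qquad z=\cG_fx,\qquad y=\cG_g(Ax).\label{eq:loop}
\end{equation}
All algorithms start at the origin: the initial samples are $(0,\nabla f(0))$ and $(\nabla g(0),0)$, and all other initial data vanish. Let $D:=\norm{x\opt}+\norm{y\opt}$. From now on, $C$ and $\varepsilon$ denote positive constants that depend only on the five constants of Assumption~\ref{assu}, the method, the multiplier, and $\rho$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{assu} hold and let $\rho\in(0,1)$. Suppose that the multiplier satisfies
\begin{gather}
\re(R_1\overline{R_2})>0\quad\text{and}\quad\re\bigl(\chi_{\beta_p}R_2\,\overline{\chi_{\mu_p}R_1}\bigr)>0\quad\text{on }\disc_\rho,\label{eq:cert}\\
1-\rho^2\le\min\{\tau_f,1/\tau_f,\tau_g,1/\tau_g\}.\label{eq:floor}
\end{gather}
Then the iterates of \eqref{eq:method} and \eqref{eq:loop} satisfy $\norm{x^k-x\opt}+\norm{y^k-y\opt}\le C\rho^kD$ for all $k\ge0$.
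\end{thm}

\begin{proof}
Take the reference $(x,y,z,d)=(x\opt,y\opt,\nabla f(x\opt),0)$. By the optimality conditions, all initial deviations have norm at most $CD$. Apply Lemma~\ref{lem:comp} to the deviations, with $(\mu,\beta)=(\mu_p,\beta_p)$. Block $1$ is $\cG_f$ with $A_1=I$, and block $2$ is $\cG_g$ with $A_2=A$. Then $M_1,M_2\succeq0$.

Sum~\eqref{eq:comp} over $k\le N$ with weights $\rho^{-2k}$. By Lemma~\ref{lem:diss} and~\eqref{eq:floor}, the terms $[\hat\ell_i,\hat r_i]^k$ with $k\ge0$ contribute at least $-CD^2$. So do those with $k<0$, which involve only initial data. Proposition~\ref{prop:filter} applies to the remaining terms, with the signals $\hat e_i$, $M_1^{1/2}\hat r$, and $M_2^{1/2}\hat\ell$. We obtain
\begin{equation}
\ip{R_1\hat\ell}{R_2\hat r}_N\ge\varepsilon\norm{\hat e_2}_N^2-CD^2.\label{eq:lower}
\end{equation}

Next, insert $\hat x=(\hat\ell+\hat r)/\Delta$ and $\hat d=(\beta\hat\ell+\mu\hat r)/\Delta$ into~\eqref{eq:method}. This gives $\chi_\beta\hat\ell+\chi_\mu\hat r=\omega$, where $\omega$ is supported on $-J\le k<0$ and $\norm\omega_N\le CD$. By~\eqref{eq:cert}, $\chi_\mu$ has no zero in $\disc_\rho$, and $G:=\chi_\beta/\chi_\mu$ satisfies $\re(R_1\overline{R_2G})>0$ there. Hence $\hat r=-G\hat\ell+\chi_\mu^{-1}\omega$, and Proposition~\ref{prop:filter} yields
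\begin{equation}
\ip{R_1\hat\ell}{R_2\hat r}_N\le-\varepsilon\norm{\hat\ell}_N^2+CD\norm{\hat\ell}_N.\label{eq:upper}
\end{equation}
By \eqref{eq:lower} and \eqref{eq:upper}, both $\norm{\hat\ell}_N$ and $\norm{\hat e_2}_N$ are at most $CD$, uniformly in $N$. The same then holds for $\hat r$, for $\hat x$, and for $\hat y=\hat e_2+(\delta_2/\Delta)A\hat\ell+a_2A\hat x$. The claim follows from $\norm{s^N}\le\rho^N\norm s_N$.
\end{proof}

The oracles depend on the outer method only through the multiplier. The trivial multiplier already covers the outer method studied in~\cite{han}.

\begin{cor}\label{cor:gd}
Let Assumption~\ref{assu} hold and let $0<\eta<2/\beta_p$. Consider the gradient method
\[
x^{k+1}=x^k-\eta\bigl(\nabla f(x^k)+A^Ty^k\bigr),
\]
where $y^k$ is given by~\eqref{eq:simple} with $u^k=Ax^k$. The bound of Theorem~\ref{thm:main} holds for every $\rho<1$ such that $\rho>\rho_{\rm q}=\max\{|1-\eta\mu_p|,|1-\eta\beta_p|\}$ and $\rho^2\ge1-1/\kappa_g$.
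\end{cor}
\begin{proof}
Take $R_1=R_2=1$. Then $\tau_f=1$ and $\tau_g=\kappa_g$, so \eqref{eq:floor} holds. Since $\chi_\lambda=1-(1-\eta\lambda)\zeta$, the quotient $\chi_{\beta_p}/\chi_{\mu_p}$ is a real M\"obius map with no pole in $\disc_\rho$. It maps $\disc_\rho$ onto the disc whose diameter joins its values at $\pm1/\rho$. Both values are positive, which gives~\eqref{eq:cert}.
\end{proof}

The range of $\eta$ cannot be extended for this oracle, because \eqref{eq:simple} is exact when $\nabla^2g\equiv\mu_gI$. Also $1-\rho_{\rm q}^2\le4/\kappa_p$ for every $\eta$. Thus for $\kappa_p\ge4\kappa_g$ the last condition of the corollary is redundant, and the guaranteed rate is the one for exact gradients.

For a general method we obtain the multiplier as a square root. This device is classical in absolute stability~\cite{bw}, and it underlies the gain-margin analysis of first-order methods~\cite{ups}.

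\begin{cor}\label{cor:all}
Let Assumption~\ref{assu} hold, and let~\eqref{eq:method} be any method with $\rho_{\rm q}<1$. For every $\rho\in(\rho_{\rm q},1)$ with $\rho^2\ge1-1/\sqrt{\kappa_p}$, there is a multiplier for which the bound of Theorem~\ref{thm:main} holds. It depends only on the method, $\mu_p$, $\beta_p$, and $\rho$.
\end{cor}
\begin{proof}
The function $G=\chi_{\beta_p}/\chi_{\mu_p}$ is analytic near $\disc_\rho$. We have $G(0)=1$, and $G(1)=\kappa_p$ because $\chi_\lambda(1)=\lambda\sum_j\gamma_j$. If $G(\zeta)=-t$ with $t\ge0$, then $\chi_\lambda(\zeta)=0$ for $\lambda=(\beta_p+t\mu_p)/(1+t)$, so $\zeta\notin\disc_\rho$. Hence the principal root $\sqrt G$ is analytic near $\disc_\rho$, has real Taylor coefficients, and has positive real part.

Its Taylor polynomials $T_j$ converge uniformly on $\disc_\rho$. Put $R_2=1$ and $R_1=T_j+(\sqrt{\kappa_p}-T_j(1))\zeta$. Both $R_1$ and $G/R_1$ tend uniformly to $\sqrt G$, so \eqref{eq:cert} holds for large $j$. Finally, $\tau_f=1/\sqrt{\kappa_p}$ and $\tau_g=\kappa_g/\sqrt{\kappa_p}$. Since $1<\kappa_g\le\kappa_p$, the minimum in~\eqref{eq:floor} equals $1/\sqrt{\kappa_p}$.
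\end{proof}

For example, the heavy-ball method with Polyak's parameters can cycle when given exact gradients~\cite{lrp}. With the oracles of Corollary~\ref{cor:all}, the same recursion converges globally at rate $(1-1/\sqrt{\kappa_p})^{1/2}$. Some threshold on $\rho$ is necessary in the corollary: the lower bound below forces $\rho\ge1-1/\sqrt{\kappa_f}$, and $\kappa_f/\kappa_p$ can be arbitrarily close to one.

\subsection{An optimal method}

To pass the threshold, we keep $\cG_g$ and let the outer method query $\nabla f$ at a separate point $s^k$. Let $\rho=\rho_\star$ be given by~\eqref{eq:rhostar}, and set
\[
R_1=1+\rho\zeta,\qquad R_2=1-\rho\zeta,\qquad\Lambda:=\frac{\rho(2-\rho)\mu_p}{(1-\rho)^2},\qquad\Delta:=\frac{4\rho\mu_p}{(1-\rho)^2}.
\]
The pair $(R_1,R_2)$ is a multiplier, since $\re(R_1\overline{R_2})=1-\rho^2|\zeta|^2$. With the residuals
\[
\ell_f^k:=\nabla f(s^k),\qquad r_f^k:=\Lambda s^k-\ell_f^k,\qquad\ell^k:=A^Ty^k-\mu_px^k,\qquad r^k:=(\mu_p+\Delta)x^k-A^Ty^k,
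\]
the method performs, for $k\ge0$,
\begin{equation}
\begin{aligned}
s^k&=\Lambda^{-1}\bigl(\rho^2r_f^{k-1}-2\rho\xi_1^{k-1}-\rho(2-\rho)\xi_2^{k-1}\bigr),\\
\xi_1^k&=\rho\xi_1^{k-1}+\ell_f^k,\\
x^k&=\Delta^{-1}\bigl(\rho r^{k-1}-\rho\ell^{k-1}-2\rho\xi_2^{k-1}-4\rho\xi_1^k\bigr),\\
y^k&=\bigl(\cG_g(Ax)\bigr)^k,\\
\xi_2^k&=\rho\xi_2^{k-1}+\ell^k+\rho\ell^{k-1}.
\end{aligned}\label{eq:opt}
\end{equation}
The variables $s,x,y,v,\xi_1,\xi_2$ vanish at time $-1$. The estimates of the saddle point are $s^k$ and $v^k$, the points at which $\nabla f$ and $\nabla g$ are evaluated. The next theorem is proved in the Appendix.

\begin{thm}\label{thm:opt}
Fix the five constants of Assumption~\ref{assu}.
\begin{enumerate}
\item If $\kappa_g\ge4$, then on every problem satisfying Assumption~\ref{assu}, the method~\eqref{eq:opt} gives
\[
\norm{s^k-x\opt}+\norm{v^k-y\opt}\le C\rho_\star^kD\qquad(k\ge0).
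\]
\item Consider a deterministic algorithm that makes at most $N$ calls to each of $(f,\nabla f)$, $(g,\nabla g)$, $A$, and $A^T$. There is a problem satisfying Assumption~\ref{assu}, with $D\le C$ and dimensions depending on $N$, on which its output $(x,y)$ satisfies
\[
\norm{x-x\opt}+\norm{y-y\opt}\ge C^{-1}\rho_\star^N.
\]
\end{enumerate}
In both parts, $C$ depends only on the five constants.
\end{thm}

Thus the difficulties caused by $f$, $g$, and $A$ do not add up, although $f$ has no strong convexity of its own. In particular, $\rho_\star$ is strictly smaller than $1-1/\sqrt{\kappa_p}$, the rate of the triple momentum method supplied with exact gradients of $p$. The ratio of the two exponents tends to $\sqrt5$ when $\kappa_A=4\kappa_f\to\infty$ with $\kappa_g$ fixed.

For $\kappa_g<4$, part~1 can be applied after lowering $\mu_g$ to $\beta_g/4$. This at most doubles $1/(1-\rho_\star)$, but we do not determine the exact rate in that range. The theorem also gives the four operations equal budgets. When their costs differ greatly, the separate counts of~\cite{kb} can be preferable.

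\section{Conclusions}

Dynamic inexact oracles for~\eqref{eq:prob} can be designed so that the outer method needs no retuning. The construction filters the residuals of exact samples in a way that produces a prescribed dissipation inequality and keeps each step explicit. It gives the gradient method its full range of step sizes and makes every linear method that converges on quadratics globally convergent. It also attains the optimal rate when $\kappa_g\ge4$. Our analysis does not settle the exact rate for $\kappa_g<4$ or for unequal budgets.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:diss}]
Let $F_0(\hat u):=F(u\opt+\hat u)-F(u\opt)-\ip{\nabla F(u\opt)}{\hat u}-\frac a2\norm{\hat u}^2$. Then $F_0\in\cS(0,\delta)$. At a point of the graph of $\nabla F$ we have $\hat\ell=\nabla F_0(\hat u)$ and $\hat r=\delta\hat u-\hat\ell$. Define
\[
E_1:=\delta F_0(\hat u)-\tfrac12\norm{\hat\ell}^2,\qquad E_2:=\ip{\hat\ell}{\hat r}-E_1.
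\]
For a second point of the graph, marked by primes, Proposition~\ref{prop:basic} gives
\begin{equation}
E_1+E_2'-\ip{\hat\ell'}{\hat r}=\delta\bigl(F_0(\hat u)-F_0(\hat u')-\ip{\hat\ell'}{\hat u-\hat u'}\bigr)-\tfrac12\norm{\hat\ell-\hat\ell'}^2\ge0.\label{eq:fy}
\end{equation}
Taking either point to be the reference shows that $E_1,E_2\ge0$. Moreover, $E_1+E_2=\ip{\hat\ell}{\hat r}\le\frac14\norm{\hat\ell+\hat r}^2\le\delta^2\norm{\hat u}^2$. By~\eqref{eq:fy},
\begin{align*}
\ip{\hat\ell^k}{\hat r^k-h\hat r^{k-1}}&\ge E_1^k+E_2^k-h(E_1^{k-1}+E_2^k),\\
\ip{\hat\ell^k-h\hat\ell^{k-1}}{\hat r^k}&\ge E_1^k+E_2^k-h(E_1^k+E_2^{k-1}),
\end{align*}
which proves part~1.

For part~2, the reference solves~\eqref{eq:oracle} because $c_i(1-h_i)=R_i(1)$. Hence the deviations solve it for $k\ge0$. One of $h_1,h_2$ is zero, and the other equals $1-\min\{\tau,1/\tau\}\le\rho^2$. Apply part~1 to the samples, and take $E=c_1c_2E_1$ if $h_1=0$ and $E=c_1c_2E_2$ otherwise.
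\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
The form $[\cdot,\cdot]$ is bilinear, and $[Ms,t]=[s,M^Tt]$ for every constant matrix $M$. Put $t:=\ell/\Delta$ and $t':=r/\Delta$. Then $x=t+t'$, $\ell_i=\delta_iA_it+e_i$, and $r_i=\delta_iA_it'-e_i$. Let
\[
M_0:=\sum_i\delta_iA_i^TA_i=\Delta I-M_1-M_2,\qquad\bar e:=\sum_iA_i^Te_i.
\]
From $\ell=\sum_iA_i^T\ell_i+M_1x=M_0t+\bar e+M_1(t+t')$ we get $\bar e=M_2t-M_1t'$. Therefore
\begin{align*}
\sum_i\frac{[\ell_i,r_i]+[e_i,e_i]}{\delta_i}&=[M_0t,t']+[\bar e,t']-[t,\bar e]\\
&=[(M_0+M_1+M_2)t,t']-[M_1t',t']-[M_2t,t],
\end{align*}
which is~\eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}, part 1]
Write $\mu=\mu_p$. The three terms of~\eqref{eq:rhostar} give, in order,
\[
\Lambda\ge\beta_f,\qquad\kappa_g(1-\rho)^2\le1,\qquad\mu+\Delta=\mu\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^2\ge\beta_A.
\]
Here $\tau_g=\kappa_g(1-\rho)/(1+\rho)$. The second inequality says that $1/\tau_g\ge1-\rho^2$, and $\kappa_g\ge4>(1+\rho)^2$ gives $\tau_g\ge1-\rho^2$. So part~2 of Lemma~\ref{lem:diss} applies to $\cG_g$.

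\emph{The reference.} For $k\ge0$, the linear updates in~\eqref{eq:opt} are equivalent to
\begin{align}
\ell_f&=R_2\xi_1,&(1-\rho^2\zeta)r_f&=-R_1\xi_1-\rho(2-\rho)\zeta\xi_2,\label{eq:portf}\\
R_1\ell&=R_2\xi_2,&R_2r&=-R_1\xi_2-4\rho\xi_1.\label{eq:portA}
\end{align}
Take the reference $s=x=x\opt$, $v=y=y\opt$, $\xi_1\opt=\ell_f\opt/(1-\rho)$, and $\xi_2\opt=(1+\rho)\ell\opt/(1-\rho)$. It satisfies the two equations on the left. After multiplication by $(1-\rho)/(1+\rho)$ and by $1-\rho$, respectively, those on the right become
\begin{align*}
(1-\rho)^2(\Lambda x\opt-\ell_f\opt)+\ell_f\opt+\rho(2-\rho)\ell\opt&=0,\\
(1-\rho)^2(\Delta\,x\opt-\ell\opt)+(1+\rho)^2\ell\opt+4\rho\ell_f\opt&=0.
\end{align*}
The left sides are $\rho(2-\rho)$ and $4\rho$ times $\mu x\opt+\ell_f\opt+\ell\opt=\nabla f(x\opt)+A^Ty\opt=0$. Hence the deviations also satisfy \eqref{eq:portf} and~\eqref{eq:portA}.

\emph{The Lyapunov function.} Since $f\in\cS(0,\Lambda)$, part~1 of Lemma~\ref{lem:diss} gives numbers $E_f^k\ge0$ with
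\[
S_f^k:=\ip{\hat\ell_f^k}{\hat r_f^k-\rho^2\hat r_f^{k-1}}\ge E_f^k-\rho^2E_f^{k-1}.
\]
Apply Lemma~\ref{lem:comp} to the single block $\cG_g$, with matrix $A$ and outer slopes $\mu$ and $\mu+\Delta$. Denote the residuals of this block by $\ell_g,r_g$, and drop the index of $e_i$ and $\delta_i$. We have $M_1,M_2\succeq0$. For the present multiplier, every signal $t$ satisfies $[t,t]^k=\norm{t^k}^2-\rho^2\norm{t^{k-1}}^2$. Hence \eqref{eq:comp} and Lemma~\ref{lem:diss} give
\[
S_A^k:=[\hat\ell,\hat r]^k\ge U^k-\rho^2U^{k-1},\qquad
U^k:=\frac\Delta\delta\bigl(E^k+\norm{\hat e^k}^2\bigr)+\frac{\ip{M_1\hat r^k}{\hat r^k}+\ip{M_2\hat\ell^k}{\hat\ell^k}}{\Delta}.
\]
On the other hand, \eqref{eq:portf} and \eqref{eq:portA} give
\begin{align*}
-S_f^k&=\norm{\hat\xi_1^k}^2-\rho^2\norm{\hat\xi_1^{k-1}}^2+\rho(2-\rho)\ip{\hat\xi_1^k-\rho\hat\xi_1^{k-1}}{\hat\xi_2^{k-1}},\\
-S_A^k&=\norm{\hat\xi_2^k}^2-\rho^2\norm{\hat\xi_2^{k-1}}^2+4\rho\ip{\hat\xi_1^k}{\hat\xi_2^k-\rho\hat\xi_2^{k-1}}.
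\end{align*}
Add these with weights $4\rho$ and $2-\rho$. The terms in $\ip{\hat\xi_1^k}{\hat\xi_2^{k-1}}$ cancel, which leaves $-4\rho S_f^k-(2-\rho)S_A^k=W^k-\rho^2W^{k-1}$, where
\begin{align*}
W&:=4\rho\norm{\hat\xi_1}^2+(2-\rho)\norm{\hat\xi_2}^2+4\rho(2-\rho)\ip{\hat\xi_1}{\hat\xi_2}\\
&\phantom{:}=(2-\rho)\norm{\hat\xi_2+2\rho\hat\xi_1}^2+4\rho(1-\rho)^2\norm{\hat\xi_1}^2.
\end{align*}
Consequently $V^k:=W^k+4\rho E_f^k+(2-\rho)U^k$ is a sum of nonnegative terms, and
\[
V^k\le\rho^2V^{k-1}\quad(k\ge0),\qquad V^{-1}\le CD^2.
\]

\emph{The estimates.} Call a signal \emph{small} if its $k$th term has norm at most $C\rho^kD$. Suppose that $t$ is one of our signals and $(1-h\zeta)t$ is small for some $h\in[0,\rho^2]$. Then $t$ is small, because $\sum_j(h/\rho)^j\le1/(1-\rho)$.

The bound on $V^k$ shows that $\hat\xi_1$, $\hat\xi_2$, and $\hat e$ are small. By~\eqref{eq:portf}, so are $\hat\ell_f$, $\hat r_f$, and $\hat s=(\hat\ell_f+\hat r_f)/\Lambda$. By~\eqref{eq:portA}, $R_1\hat\ell$ and $R_2\hat r$ are small, and hence so are
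\[
R_1\hat\ell_g=\tfrac\delta\Delta AR_1\hat\ell+R_1\hat e,\qquad R_2\hat r_g=\tfrac\delta\Delta AR_2\hat r-R_2\hat e.
\]
Since $h_1,h_2\le\rho^2$, equations~\eqref{eq:oracle} show that the deviations of $\tilde\ell$ and $\tilde r$ are small. Finally $v=(b\tilde\ell+a\tilde r)/\delta$, so $\hat v$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}, part 2]
We treat each term of~\eqref{eq:rhostar} separately. The first two follow from a result of Drori and Taylor~\cite[Cor.~3]{dt}, which we use in the following form. Let $0<\mu<\beta$. For every deterministic method making at most $N$ calls to $(F,\nabla F)$, there is $F\in\cS(\mu,\beta)$ on $\mathbb{R}^{2N+1}$ whose minimizer has norm at most $1$ and lies at distance at least $\frac12(\mu/\beta)^{1/4}(1-\sqrt{\mu/\beta})^N$ from the output.

\emph{First term.} For $F\in\cS(\mu_p,\mu_p+\beta_f)$, take $f=F-\frac{\mu_p}2\norm\cdot^2$, $g=\frac{\beta_g}2\norm\cdot^2$, and $A=\smin I$. Then $p=F$ and $y\opt=\smin x\opt/\beta_g$. Apply the cited result to the output $x$.

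\emph{Second term.} For $F\in\cS(\mu_g,\beta_g)$, take $n=1$, $f=0$, $Ax=(\smin x,0)$, and $g(y_1,y_2)=\frac{\mu_g}2y_1^2+F(y_2)$. Then $x\opt=0$ and $y\opt=(0,\arg\min F)$. Apply the cited result to the output $y_2$.

\emph{Third term.} We use a tridiagonal quadratic and a resisting oracle, in the manner of~\cite{ny,nesterov,ox}. Let $\rho=(\sqrt{\kappa_A}-1)/(\sqrt{\kappa_A}+1)$ and $K\ge N+3$, and let $\mathbf e_j$ be the coordinate vectors of $\mathbb{R}^K$. Define lower bidiagonal matrices $B_\pm$ by
\[
B_\pm\mathbf e_j=\tfrac12(\mathbf e_j\pm\mathbf e_{j+1})\quad(j<K),\qquad B_\pm\mathbf e_K=\mathbf e_K/\sqrt2.
\]
Then $B_-^TB_-+B_+^TB_+=I$. The matrix $H:=\beta_AB_-^TB_-+\mu_pB_+^TB_+\succeq\mu_pI$ is tridiagonal. Its diagonal entries are $(\beta_A+\mu_p)/2$. Its off-diagonal entries, except the last pair, are $-\nu$, where $\nu:=(\beta_A-\mu_p)/4$. Since $\nu(\rho+1/\rho)=(\beta_A+\mu_p)/2$,
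\[
H(\rho,\rho^2,\dots,\rho^K)^T=\nu\mathbf e_1+O(\rho^K).
\]
We may therefore fix $K$ so large that $w:=\nu H^{-1}\mathbf e_1$ satisfies $\norm w\le1+(1-\rho^2)^{-1/2}$ and $w_{N+2}\ge\frac12\rho^{N+2}$.

Let $n=K+3N+1$ and $m=2n$. For $Q\in\mathbb{R}^{n\times K}$ with orthonormal columns $q_1,\dots,q_K$, define
\begin{gather*}
f(x)=-\nu\ip{q_1}{x},\qquad g(y_1,y_2)=\tfrac{\mu_g}2\norm{y_1}^2+\tfrac{\beta_g}2\norm{y_2}^2,\\
A=\begin{bmatrix}\smax QB_-Q^T\\ \smin(QB_+Q^T+I-QQ^T)\end{bmatrix}.
\end{gather*}
Assumption~\ref{assu} holds, because
\[
A^TA=Q(\smax^2B_-^TB_-+\smin^2B_+^TB_+)Q^T+\smin^2(I-QQ^T).
\]
The Hessian of $p$ is $QHQ^T+\mu_p(I-QQ^T)$. Thus $x\opt=Qw$ and $D\le(1+\smax/\mu_g)\norm w\le C$.

Fix $q_1$ in advance, which determines $f$ and $g$. The other columns are chosen during the run. Each new column is taken orthogonal to the earlier columns and to all vectors submitted so far to $A$ or $A^T$, where a query $(y_1,y_2)$ counts as two vectors. Suppose that $q_1,\dots,q_j$ have been chosen and a vector $u$ is submitted. Then $Q^Tu$ is supported on the first $j$ coordinates, whatever the later choices are. Since $B_\pm^T$ are upper triangular, a query to $A^T$ can be answered from $q_1,\dots,q_j$. A query to $A$ can be answered after choosing $q_{j+1}$.

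When the algorithm stops, at most $N+1$ columns have been chosen. Choose the rest by the same rule, and also orthogonal to the output $x$. This is possible because there are at most $3N+1$ query and output vectors. All answers are consistent with the resulting $A$, and
\[
\norm{x-x\opt}\ge|\ip{q_{N+2}}{x-x\opt}|=w_{N+2}\ge\tfrac12\rho^{N+2}.\qedhere
\]
\end{proof}

\end{document}
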